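\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bd}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of an Achievable Rate Region\\ for the Three-User MAC with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The three-user discrete memoryless multiple-access channel (MAC) with noiseless feedback to all three encoders is considered. Heidari, Shirani and Pradhan gave an achievable region for this channel by means of quasi-linear codes and list decoding. Two examples show that their theorem is false when read literally, and that two conventions from its proof have to be added to the statement. A short proof of the corrected theorem is given. It yields a region that is at least as large, described by three types of inequalities in the variables of a single block. The proof uses nested linear codes and backward decoding. Its only tools are the law of large numbers and the joint typicality lemma.
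\end{abstract}

\section{Introduction}
In a MAC with noiseless feedback, several encoders send independent messages to one receiver, and each encoder sees the past channel outputs. Gaarder and Wolf \cite{GW} discovered that such feedback can enlarge the capacity region. Cover and Leung \cite{CL} gave a general scheme for two users. Each encoder learns the other's message from the feedback, and in the next block the two cooperate to convey the messages to the receiver. This scheme is optimal for a class of channels \cite{Willems}, but not for all \cite{Ozarow}. Larger regions were found in \cite{BL}, \cite{VP} by giving the encoders more time to learn each other's messages.

For three users, Heidari, Shirani and Pradhan (HSP) \cite{HSP} introduced an intermediate form of cooperation. An encoder first learns only the binary sum of the other two messages. The three sums add up to zero, so they can be used to correlate the inputs of the next block. One block later every encoder knows all the messages. The main result of HSP \cite[Theorem 1]{HSP} is a single-letter region for this strategy. Its proof uses quasi-linear codes, whose messages are typical sequences of biased sources. It also needs an estimate for the size of a list kept by the receiver, and a joint distribution that links consecutive blocks. Heidari and Pradhan returned to the problem in \cite[Theorem 3]{HP}, again with quasi-linear codes. The statement treated here is the one in \cite{HSP}.

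In this paper, we give a proof that needs none of these three devices. We assume finite alphabets and feedback to all three encoders. The theorem cannot be proved exactly as printed, since it admits rates outside the capacity region. Two corrections, both taken from its original proof, are needed: the rates must be proportional to the entropies of the auxiliary sources, and the variables in one mutual information must come from the same block. We show that the statement is false if either correction is left out, and we prove it in full when both are made. The converse results of \cite{HSP}, on the necessity of structure, are not addressed.

Our scheme keeps the three stages and the input distributions of \cite{HSP}, and differs in three respects. First, the messages lie in nested subspaces, so that counting their sums is trivial. Second, an independent codebook is drawn for each block and for each value of the messages known to all encoders. The blocks then decouple, and the receiver faces a point-to-point problem. Third, the dither of each linear code depends on the user's previous message. An encoder can then decode the old messages and the new sum in one step, with only two kinds of error.

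Most of the ingredients are classical. Adding messages by a common linear code is due to K\"orner and Marton \cite{KM}, and padding messages of unequal rates with zeros is used by Nazer and Gastpar \cite{NG}. Backward decoding is due to Willems and van der Meulen \cite{WM}, and Zeng, Kuhlmann and Buzo \cite{ZKB} used it to simplify earlier feedback proofs. Decoding over a window of two blocks goes back to Carleial \cite{Carleial}; see \cite{XK} for its use with independent codebooks.

Section \ref{sec:model} fixes the model. Section \ref{sec:examples} recalls the HSP bounds and gives the two examples. Section \ref{sec:region} states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries and Model}\label{sec:model}
The channel is memoryless, with finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal X_3,\mathcal Y$ and transition law $p(y|x_1,x_2,x_3)$. Logarithms are to base 2. The letters $i,j,k$ always denote the three users in some order.

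\begin{definition}
In a code of length $N$, user $k$ has a message that is uniform on a set of size $M_k$, and the three messages are independent. Each input of user $k$ is a function of its message and of the earlier outputs. The receiver estimates all messages from the $N$ outputs. A nonnegative triple $(R_1,R_2,R_3)$ is achievable if, for every $\eta>0$, some code has average error probability below $\eta$ and $\frac1N\log M_k\ge R_k-\eta$ for all $k$.
\end{definition}

Bold lower-case letters denote sequences of length $n$. A sequence is \emph{typical} for a distribution if the frequency of every symbol is within a factor $1\pm\epsilon$ of its probability. We use the following standard fact.

\begin{lem}[Joint typicality lemma {\cite[Sec.~2.5]{EK}}]\label{lem:typ}
Let $(A,B,Y)$ take finitely many values. There is a function $\delta(\epsilon)$, tending to $0$ with $\epsilon$, with the following property. If $\bd a,\bd y$ are fixed and $\bd b$ is drawn from $\prod_{m=1}^n P_{B|A}(\cdot|a_m)$, then $(\bd a,\bd b,\bd y)$ is typical for $P_{ABY}$ with probability at most $2^{-n(I(B;Y|A)-\delta(\epsilon))}$.
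\end{lem}

\section{The HSP Bounds and Two Examples}\label{sec:examples}
\begin{definition}[\cite{HSP}]
Let $\mathscr P$ be the set of distributions
\[
p(u)\,p(v_1,v_2,v_3)\prod_{k=1}^3 p(t_k)\,p(x_k|u,t_k,v_k)\;p(y|x_1,x_2,x_3),
\]
in which $U$ takes finitely many values, each $T_k$ is uniform on $\FF_2$, and $V=(V_1,V_2,V_3)$ is uniform on the binary triples with $V_1\oplus V_2\oplus V_3=0$.
\end{definition}
We write
\[
X=(X_1,X_2,X_3),\qquad S_k=(X_k,T_k,V_k),\qquad Z_k=T_i\oplus T_j .
\]

The HSP bounds involve two blocks, each with law $P\in\mathscr P$: a previous block $(\tilde U,\tilde S_1,\tilde S_2,\tilde S_3,\tilde Y)$ and a current block $(U,S_1,S_2,S_3,Y)$. They are linked by $V_k=\tilde T_i\oplus\tilde T_j$. The Markov condition of \cite{HSP} is understood, as usual, to mean that the two blocks are conditionally independent given $V$. Since $\tilde V$ is independent of $(\tilde T_1,\tilde T_2,\tilde T_3)$, it is independent of $V$, and hence of the whole current block.

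Let $W_1,W_2,W_3$ be independent Bernoulli variables, and put $R_\A=\sum_{k\in\A}R_k$. Theorem 1 of \cite{HSP} lists the following bounds, for all $\A\subseteq\{1,2,3\}$ and all $i,j,k$:
\begin{align}
R_\A&\le I(X_\A;Y|US_{\A^c}\tilde V)+I(U;Y|\tilde U\tilde Y),\label{h1}\\
R_i+R_j&\le I(Z_k;Y|UT_kX_k\tilde V)+I(\tilde X_i\tilde X_j;\tilde Y|\tilde U\tilde S_k\tilde VV_k)
+I(\tilde X_i\tilde X_j;Y|\tilde U\tilde S_k\tilde VUS_k\tilde Y),\label{h2}\\
R_i+R_j&\le \frac{H(W_i)+H(W_j)}{H(W_i\oplus W_j)}\,I(Z_k;Y|UT_kX_k).\label{h3}
\end{align}
(If $W_i$ and $W_j$ are both constant, \eqref{h3} is omitted.) The proof in \cite[Appendix D]{HSP} uses two conventions that the statement does not record. First, its rates have the form
\begin{equation}\label{tie}
R_k=\alpha H(W_k),\quad k=1,2,3,\qquad\text{for some }\alpha\ge0 .
\end{equation}
Second, the first term of \eqref{h1} measures the receiver's list, and that list is defined by the variables of the previous block. So \eqref{h1} should read
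\begin{equation}\label{h1c}
R_\A\le I(\tilde X_\A;\tilde Y|\tilde U\tilde S_{\A^c}\tilde V)+I(U;Y|\tilde U\tilde Y).
\end{equation}
The next two examples show that neither convention can be dropped. In both of them the $W_k$ are uniform, so the fraction in \eqref{h3} equals $2$.

\begin{example}[Condition \eqref{tie} is needed]\label{ex:1}
Let $Y=(X_1,X_2,X_3)$, with $\mathcal X_1=\mathcal X_2=\FF_2$ and $\mathcal X_3=\FF_2^2$. Take a uniform bit $U$, and set $X_1=T_1$, $X_2=T_2$, $X_3=(T_3,U)$. The right sides of \eqref{h1} and \eqref{h1c} equal $|\A|+1$, and those of \eqref{h2} and \eqref{h3} equal $2$. So $(2,0,0)$ satisfies all four bounds. However, given the other two messages, the output sequence is a function of the binary input sequence of user 1. By Fano's inequality, every achievable triple has $R_1\le1$.
\end{example}

\begin{example}[Bound \eqref{h1} must be corrected]\label{ex:2}
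Let $Y=X_1\oplus X_2\oplus X_3$, with binary inputs. Let $U=0,1,2$ with probabilities $\frac34,\frac18,\frac18$, and in these three cases let $X$ be
\[
(T_1,T_2,T_3),\qquad (T_1,T_2,0),\qquad (0,0,V_3),
\]
respectively. The case $U=0$ alone contributes $\frac34$ to the first term of \eqref{h1} for nonempty $\A$, and to $I(Z_k;Y|UT_kX_k)$. So the right sides of \eqref{h1}--\eqref{h3} are at least $\frac34$ for nonempty $\A$.

For $\A=\{1,2,3\}$, the right side of \eqref{h1} is $H(Y|U)+\beta=1+\beta$, where $\beta=I(U;Y|\tilde U\tilde Y)$. Given $\tilde U=1$ we have $\tilde Y=V_3$, so $Y$ equals $\tilde Y$ when $U=2$ and is a fresh uniform bit when $U=0$. Hence $\beta>0$. The equal rates $R_k=\frac13\big(1+\min\{\beta,\frac18\}\big)$ therefore satisfy \eqref{h1}--\eqref{tie}. Their sum exceeds $1$, which Fano's inequality forbids for a binary output.
\end{example}

\section{An Achievable Rate Region}\label{sec:region}
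We first give a region that involves neither the $W_k$ nor a second block.

\begin{theorem}\label{thm:main}
Consider a three-user discrete memoryless MAC with noiseless feedback to all encoders, and let $P\in\mathscr P$. A nonnegative triple $(R_1,R_2,R_3)$ is achievable if, for all $i,j,k$,
\begin{align}
\max\{R_i,R_j\}&\le I(Z_k;Y|UVS_k),\label{r1}\\
R_i+R_j&\le I(X_iX_j;Y|US_k),\label{r2}\\
R_1+R_2+R_3&\le I(X;Y).\label{r3}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The HSP theorem follows by the chain rule.

\begin{theorem}[{\cite[Theorem 1]{HSP}}, corrected]\label{thm:hsp}
For the same channel, any $P\in\mathscr P$ and any independent Bernoulli variables $W_1,W_2,W_3$, every triple of the form \eqref{tie} that satisfies \eqref{h2}, \eqref{h3} and \eqref{h1c} also satisfies \eqref{r1}--\eqref{r3}, and is therefore achievable.
\end{theorem}
\begin{proof}
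See Appendix \ref{app:hsp}.
\end{proof}

\begin{remark}
Bound \eqref{h1c} is used only to obtain \eqref{r3}. So a triple of the form \eqref{tie} that satisfies the printed bounds \eqref{h1}--\eqref{h3} is also achievable, provided that its sum is at most $I(X;Y)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For the three-user MAC with feedback to all encoders, the HSP theorem holds after two necessary corrections, and its region is contained in \eqref{r1}--\eqref{r3}. Ordinary linear codes suffice to achieve the latter region, and each of its three bounds corresponds to one kind of decoding error.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $\gamma>0$ and a positive integer $L$. Choose $\epsilon$ so that $\delta=\delta(\epsilon)<\gamma/2$ in each use of Lemma \ref{lem:typ} below. Put $r_k=\lfloor n\max\{R_k-\gamma,0\}\rfloor$ and $r=\max_k r_k$. Let $\M_k\subseteq\FF_2^r$ be the subspace of row vectors supported on the first $r_k$ coordinates. These subspaces are nested, so
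\[
|\M_i+\M_j|=2^{\max\{r_i,r_j\}},\qquad |\M_i\cap\M_j|=2^{\min\{r_i,r_j\}}.
\]
We use blocks $l=0,1,\dots,L+2$, each of length $n$. User $k$ has a message $w_{k,l}\in\M_k$ for $1\le l\le L$, and $w_{k,l}=0$ for all other integers $l$. Write $w_l=(w_{1,l},w_{2,l},w_{3,l})$ and $\sigma_{k,l}=w_{i,l}\oplus w_{j,l}$.

\medskip\noindent\textbf{Codebook Construction:}
To form one codebook, draw the following independently:
\begin{itemize}
\item $\bd u\sim P_U^n$ and $(\bd d_1,\bd d_2,\bd d_3)\sim P_V^n$;
\item two uniform matrices $\bd G,\bd F\in\FF_2^{r\times n}$;
\item a uniform dither $\bd b_k(a_k)\in\FF_2^n$ for every $k$ and every $a_k\in\M_k$.
\end{itemize}
For $w_k,a_k\in\M_k$ and $\sigma\in\M_i+\M_j$, set
\[
\bd t_k(w_k,a_k)=w_k\bd G\oplus\bd b_k(a_k),\qquad \bd v_k(\sigma)=\sigma\bd F\oplus\bd d_k .
\]
Draw $\bd x_k(w_k,a_k,\sigma)$ by passing $\bd u$ and these two sequences through the memoryless law $p(x_k|u,t_k,v_k)$, independently for every $k$ and every index.

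Two message triples, a fresh one $w$ and a previous one $a$, select the \emph{word} $\Xi(w,a)=(\bd u,\bd s_1,\bd s_2,\bd s_3)$, where
\[
\bd s_k=\big(\bd x_k(w_k,a_k,a_i\oplus a_j),\ \bd t_k(w_k,a_k),\ \bd v_k(a_i\oplus a_j)\big).
\]
The word has the following property.
\begin{itemize}
\item[$(*)$] $\Xi(w,a)$ has law $P^n_{US_1S_2S_3}$, and is independent of the collection formed by $\bd G$, $\bd F$ and the unused dithers $\bd b_k(a_k')$, $a_k'\ne a_k$.
\end{itemize}
Indeed, condition on this collection. The dithers $\bd b_k(a_k)$ make the $\bd t_k$ independent and uniform. The three shifts $(a_i\oplus a_j)\bd F$ add up to zero, so $(\bd v_1,\bd v_2,\bd v_3)$ has law $P_V^n$.

Draw an independent codebook $\C_l(c)$ for every block $l$ and every message triple $c$.

\medskip\noindent\textbf{Encoding:}
In block $l$, encoder $k$ sends $\bd x_k(w_{k,l},w_{k,l-1},\sigma_{k,l-1})$ from $\C_l(w_{l-2})$. The block thus carries the word $\Xi(w_l,w_{l-1})$ of that codebook. Let $\bd y_l$ be the output. Besides its own messages, the encoder needs $w_{l-2}$ and $\sigma_{k,l-1}$. These are zero for $l\le1$, and for $l\ge2$ it uses the estimates obtained next.

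\medskip\noindent\textbf{Decoding at the Encoders:}
At the end of block $l$, where $1\le l\le L+1$, encoder $k$ already has $w_{l-3}$, $w_{l-2}$ and $\sigma_{k,l-1}$. It now estimates $(w_{l-1},\sigma_{k,l})$. A \emph{candidate} is a pair $(a,\sigma)$, where $\sigma\in\M_i+\M_j$ and $a$ is a message triple with $a_k=w_{k,l-1}$ and $a_i\oplus a_j=\sigma_{k,l-1}$. The encoder selects the unique candidate that passes two tests.
\begin{itemize}
\item[(i)] The word $\Xi(a,w_{l-2})$ of $\C_{l-1}(w_{l-3})$ is jointly typical with $\bd y_{l-1}$.
\item[(ii)] In $\C_l(w_{l-2})$, the tuple $(\bd u,\bd s_k,\hat{\bd v},\hat{\bd z},\bd y_l)$ is typical for $P_{US_kVZ_kY}$. Here $\bd u,\bd s_k$ are the sequences that the encoder has just used, and
\[
\hat{\bd v}=\big(\bd v_1(a_2\oplus a_3),\bd v_2(a_1\oplus a_3),\bd v_3(a_1\oplus a_2)\big),\qquad
\hat{\bd z}=\sigma\bd G\oplus\bd b_i(a_i)\oplus\bd b_j(a_j).
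\]
\end{itemize}

\noindent\textbf{Decoding at the Receiver:}
For $l=L+2,L+1,\dots,3$, the receiver already has $w_l$ and $w_{l-1}$. It estimates $w_{l-2}$ by the unique $c$ for which the word $\Xi(w_l,w_{l-1})$ of $\C_l(c)$ is jointly typical with $\bd y_l$. In both decoding rules, zero is chosen if there is no unique solution.

\medskip\noindent\textbf{Error Analysis:}
Fix the messages. Consider the ideal system in which every encoding and decoding step is given the true values of the earlier estimates, and run it with the same channel noise as the real system. If no step of the ideal system errs, then by induction the two systems coincide. So it suffices to analyze the ideal system.

There the blocks are independent, since each has its own codebooks and noise. In each block, call the transmitted word together with the output the \emph{true tuple}. By $(*)$ it has law $P^n$, and is independent of $\bd G$, $\bd F$ and the unused dithers. The correct choice therefore passes its tests with probability tending to one, by the law of large numbers. Wrong choices are of three kinds. In each case we condition on the true tuple and apply Lemma \ref{lem:typ}.

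\smallskip
\emph{1) At encoder $k$: $a=w_{l-1}$ and $\sigma\ne\sigma_{k,l}$.}
There are fewer than $2^{\max\{r_i,r_j\}}$ such candidates. In test (ii), $\hat{\bd v}$ is the true sequence, and $\hat{\bd z}=\bd t_i\oplus\bd t_j\oplus(\sigma\oplus\sigma_{k,l})\bd G$ is uniform. This is the law of $Z_k$ given $(U,V,S_k)$. So the candidate passes with probability at most
\[
2^{-n(I(Z_k;Y|UVS_k)-\delta)} .
\]

\emph{2) At encoder $k$: $a\ne w_{l-1}$, with any $\sigma$.}
Then $a_i=w_{i,l-1}\oplus e$ and $a_j=w_{j,l-1}\oplus e$ for some nonzero $e\in\M_i\cap\M_j$. So there are at most $|\M_i\cap\M_j|\,|\M_i+\M_j|=2^{r_i+r_j}$ such candidates.

In test (i), the sequences $\bd u$, $\bd v$, $\bd s_k$ are the true ones. Both $\bd t_i$ and $\bd t_j$ are shifted by the same uniform vector $e\bd G$, so they are uniform subject to having the true sum. The sequences $\bd x_i,\bd x_j$ have indices different from the transmitted ones, so they are fresh draws from their conditional laws. Hence $(\bd s_i,\bd s_j)$ is drawn memorylessly from $P_{S_iS_j|UVS_kZ_k}$.

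In test (ii), $\hat{\bd v}$ is the true sequence with its components $i$ and $j$ both shifted by the uniform vector $e\bd F$. The sequence $\hat{\bd z}$ contains the unused dither $\bd b_i(a_i)$, so it is uniform and independent of $\hat{\bd v}$. Hence $(\hat{\bd v},\hat{\bd z})$ is drawn memorylessly from $P_{VZ_k|US_k}$.

The two tests concern different blocks, so their exponents add. By the chain rule,
\[
I(S_iS_j;Y|UVS_kZ_k)+I(VZ_k;Y|US_k)=I(S_iS_j;Y|US_k)=I(X_iX_j;Y|US_k).
\]
So the candidate passes with probability at most $2^{-n(I(X_iX_j;Y|US_k)-2\delta)}$.

\smallskip
\emph{3) At the receiver: $c\ne w_{l-2}$.}
There are fewer than $2^{r_1+r_2+r_3}$ such choices. The tested word comes from another codebook. It is therefore independent of $\bd y_l$, and has law $P^n_{US_1S_2S_3}$ by $(*)$. Since $I(US_1S_2S_3;Y)=I(X;Y)$, it passes with probability at most $2^{-n(I(X;Y)-\delta)}$.

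\smallskip
If a wrong choice of a given kind exists, then one of the $r_k$ in its count is positive, and for that user $r_k\le n(R_k-\gamma)$. By \eqref{r1}, \eqref{r2} and \eqref{r3}, respectively, the union bound for each kind is then at most $2^{-n(\gamma-2\delta)}$. The number of decoding steps does not depend on $n$. Hence the error probability, averaged over messages and codebooks, tends to zero, and some fixed choice of codebooks does at least as well. The rate of user $k$ is $Lr_k/((L+3)n)$, which approaches $R_k$ as $n\to\infty$, $L\to\infty$ and $\gamma\to0$. \qed

\section{Proof of Theorem \ref{thm:hsp}}\label{app:hsp}
We derive \eqref{r1}, \eqref{r2} and \eqref{r3} in turn.

Recall that $\tilde V$ is independent of the current block, and note that $Z_k$ is independent of $(U,V,S_k)$. Hence
\begin{equation}\label{z}
I(Z_k;Y|UT_kX_k\tilde V)=I(Z_k;Y|UT_kX_k)\le I(Z_k;YV|UT_kX_k)=I(Z_k;Y|UVS_k).
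\end{equation}
Under \eqref{tie}, bound \eqref{h3} gives $\alpha H(W_i\oplus W_j)\le I(Z_k;Y|UT_kX_k)$, and this is trivially true if $W_i,W_j$ are both constant. By independence, $H(W_i\oplus W_j)\ge\max\{H(W_i),H(W_j)\}$. Together with \eqref{z}, this proves \eqref{r1}.

Next consider the three terms of \eqref{h2}. The first is bounded by \eqref{z}. The second equals $I(X_iX_j;Y|UVS_kZ_k)$, because $V_k=\tilde T_i\oplus\tilde T_j$ and both blocks have law $P$. The third is at most $H(Y|US_k)-H(Y|UVS_k)$, because conditioning reduces entropy and the previous block is independent of the current one given $V$. Adding the three bounds gives
\[
R_i+R_j\le I(V;Y|US_k)+I(Z_k;Y|UVS_k)+I(X_iX_j;Y|UVS_kZ_k)=I(X_iX_j;Y|US_k),
\]
which is \eqref{r2}.

For the same two reasons, $I(U;Y|\tilde U\tilde Y)\le H(Y)-H(Y|UV)=I(UV;Y)$. So \eqref{h1c} with $\A=\{1,2,3\}$ gives
\[
R_1+R_2+R_3\le I(X;Y|UV)+I(UV;Y)=I(X;Y),
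\]
which is \eqref{r3}. Theorem \ref{thm:main} now applies. \qed

\end{document}
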